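# The Adaptive Lifetime of CountSketch with the Median Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CountSketch with $\ell$ rows of $b$ buckets recovers the $\ell_2$-heavy hitters of an $n$-dimensional vector by listing the $\Theta(k)$ keys with the largest median estimates. Cohen, Lyu, Nelson, Sarlós, Shechner and Stemmer broke this estimator with $O(\ell)$ adaptive queries. We show that it is weaker by a further factor of $k$. At the standard width $b=\Theta(k)$, it fails after $O(1+\ell/k)$ queries if the listed estimates are reported, which is a constant whenever $\ell=O(k)$. If only the set of keys is reported and $\ell\ge\log^7 n$, it fails after $\widetilde O(1+\ell/k)$ queries. Both bounds are optimal up to logarithmic factors.

With estimates reported, we show for general widths that the number of queries needed is
$$\widetilde\Theta\big(\min\{\ell,b/k\}+\ell\min\{\ell,b\}/k^2\big).$$
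Surviving $m$ queries therefore takes size $\widetilde\Theta(mk\min\{m,k\})$. All results assume fully random hashing, polynomially bounded integer inputs, $n\ge(b\ell)^6$, and that $\ell/\log n$ and $b/k$ exceed a large constant.

## 1 Introduction

A randomized sketch is typically initialized once and applied to many inputs. When earlier outputs influence later inputs, those inputs become correlated with the initialization, and the usual analysis no longer applies. We ask how many such inputs it takes to break the classic CountSketch [CCF02].

The sketch has $\ell$ rows of $b$ buckets, for a total size of $d=b\ell$. Row $r$ has hash functions $h_r:[n]\to[b]$ and $s_r:[n]\to\{\pm1\}$. Its counters on input $v$ are $c_{r,w}=\sum_{i:h_r(i)=w}s_r(i)v[i]$. The *median estimator* computes
$$\hat v[j]=\operatorname{med}_r\, s_r(j)\,c_{r,h_r(j)}$$
and lists the $K=\kappa k$ keys with the largest $|\hat v[j]|$. Here $\kappa\ge5$ is a fixed integer, and ties go to smaller keys. In the model *with values*, the estimates of the listed keys are also reported. In the *keys-only* model, the output is an unordered set.

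Let $v_{\mathrm{tail}}$ be $v$ with its $k$ largest entries in magnitude set to zero. Key $j$ is a *heavy hitter* if $v[j]^2>\|v_{\mathrm{tail}}\|_2^2/k$. An output is *correct* if it lists every heavy hitter.

An attacker knows the parameters but not the hash functions. It submits vectors one at a time and sees each output. The *lifetime* $m^*$ is the least number of queries with which some attacker obtains an incorrect output with probability at least $0.9$.

Cohen et al. [CLN+22] gave a keys-only attack with $O(\ell)$ queries at the standard width $b=\Theta(k)$. To our knowledge it is still the fastest known attack. It looks optimal, because a sketch that spends $O(\log n)$ fresh rows on each query survives $\Omega(\ell/\log n)$ queries. That benchmark, however, belongs to a different estimator. It does not tell us whether the median estimator lasts this long, or whether extra width helps it.

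### 1.1 Our Contributions

Throughout, $C_0=C_0(\kappa)$ is a sufficiently large constant, $n$ is sufficiently large, and tildes hide powers of $\log n$.

**Standing assumptions.** The hash functions are fully random, $\ell$ is odd, and
$$\ell\ge C_0\log n,\qquad b\ge C_0k,\qquad n\ge d^6 .$$
Inputs have integer entries of magnitude at most $n^{C_0}$. Every result below uses these assumptions.

**Theorem 1.1 (standard width).** *Let $b=\Theta(k)$.*

1. *With values, $m^*=O(1+\ell/k)$. Only the last query of the attack depends on earlier outputs.*
2. *With keys only and $\ell\ge\log^7n$, we have $m^*=O((\ell/k+\log^6n)\log\ell)$.*
3. *In both models, $m^*=\Omega(\ell/(k\log n))$.*

In particular, the textbook configuration $\ell=\Theta(\log n)$, $b=\Theta(k)$, with values and $k\ge\log n$, falls to a constant number of queries.

**Theorem 1.2 (general width).** *With values,*
$$m^*=\widetilde\Theta\left(\min\Big\{\ell,\frac bk\Big\}+\frac{\ell\min\{\ell,b\}}{k^2}\right).$$
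*The lower bound on $m^*$ also holds with keys only.*

**Corollary 1.3 (size).** *Let $n\ge(mk)^{10}$. With values, the smallest size $b\ell$ that gives lifetime greater than $m$ is $\widetilde\Theta(mk\min\{m,k\})$.*

For comparison, a fresh sketch per query costs $\widetilde O(mk)$, the privacy wrapper of [HKM+20] costs $\widetilde O(k^{1.5}\sqrt m)$, and the robust estimator of [CLN+22] costs $\widetilde O(k\sqrt m)$. Even with its best shape, the classic sketch loses a factor of about $\min\{m,k\}$ to the trivial solution.

For $\ell\ge\log^7n$, our keys-only attack matches Theorem 1.2 whenever $b=\widetilde O(k+\ell)$. We do not determine the keys-only lifetime of wider sketches.

#### 1.1.1 The attacks

Like [CLN+22], we add up vectors that bias the buckets of one target key. Their attack observes the target and learns one bit per query. Ours observes $\Theta(k)$ other keys, called *probes*. When background noise makes the row estimates of a probe distinct, a single collision with the target moves the probe's median. Thus two queries test all the probes at once.

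In a wide sketch, few probes collide with the target. We first find those that do, and then use them to read the target's buckets in parallel. With keys only, we adjust the weights until most probes are nearly tied for a place in the list.

#### 1.1.2 The robustness guarantees

The second term of Theorem 1.2 comes from counting transcripts, a technique of [DFH+15, BJWY20]. The first term needs more, since the attacker may see far more bits than it takes to describe all of a key's hash values.

We show that only $\widetilde O(mk)$ keys ever come close to being listed. In a wide sketch they occupy a small part of each row. We can then simulate the interaction from $O(m\log n)$ bits of advice while leaving most of the target's buckets unknown.

#### 1.1.3 Related work

Attacks with linearly many queries are known against standard linear estimators for the AMS and Johnson–Lindenstrauss sketches [BJWY20, CN20]. Markelon, Filić and Shrimpton [MFS23] attack Count-Min and HeavyKeeper by finding keys that cover a target's buckets. Section 3.4 starts from such a cover.

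Attacks that allow arbitrary estimators use more queries. For CountSketch, $O(\ell^2)$ queries produce a biased input [CNSS23]. For norm estimation from any linear sketch, the polynomial bound of [HW13] was recently improved to $\widetilde O(d^2)$ [CS26]. The robust streaming algorithms of [GLW+26] are not fixed linear sketches and lie outside our model.

## 2 Preliminaries

Logarithms are natural, and "w.h.p." means with probability $1-o(1)$. We write $e_j$ for a unit vector and $\mathbf 1_S$ for the indicator vector of $S$. For distinct keys $i,j$, define
$$\chi_r(j,i)=s_r(j)s_r(i)\,\mathbb 1\{h_r(j)=h_r(i)\},\qquad X_r(j,v)=\sum_{i\ne j}\chi_r(j,i)v[i].$$
The keys *collide* in row $r$ if $\chi_r(j,i)\neq0$. For fixed $j$, the variables $\chi_r(j,i)$ are independent and symmetric. We have
$$\hat v[j]=v[j]+\operatorname{med}_rX_r(j,v).$$

A binomial variable with mean at most $x/6$ reaches $x$ with probability at most $2^{-x}$. With $\lambda:=6\ell/b+5\log n$, this gives the following.

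**Fact 2.1.** *(a) W.h.p., any two keys collide in at most $\lambda$ rows.*

*(b) For a fixed set $S$ of at most $b/50$ keys, with probability at least $1-n^{-2}$, every key $j$ collides with $S\setminus\{j\}$ in at most $\ell/8$ rows.*

We apply (b) to fewer than $n$ sets, so w.h.p. all its applications hold together.

If $g$ is a sum of independent symmetric $\{-1,0,1\}$ variables with total variance $\nu$, Hölder's inequality gives
$$\mathbb E|g|\ge\frac{(\mathbb Eg^2)^{3/2}}{(\mathbb Eg^4)^{1/2}}\ge\frac{\nu}{\sqrt{1+3\nu}}.\tag{1}$$

Some queries are described with real entries. They are rounded to multiples of $n^{-2}$ and then scaled to integers. Before scaling, rounding changes each estimate by at most $1/n$.

## 3 Attacks with Reported Values

Fix a target key $\star$. The sets of keys reserved for different purposes below are disjoint.

### 3.1 From bias to a missed heavy hitter

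Let $\eta=(8\kappa)^{-1/2}$ and $\varepsilon=\eta/400$.

**Definition 3.1.** A vector $a\in\{-1,0,1\}^n$ with $a[\star]=0$ is *$\beta$-biased*, for $\beta>0$, if $\|a\|_2^2\le k\beta^2/4$ and $|X_r(\star,a)-\beta|\le\varepsilon\beta$ in at least $3\ell/4$ rows.

**Lemma 3.2.** *Fix $\beta$ and a set $F$ of $2K$ reserved keys. Suppose the attacker holds a vector $a$ that vanishes on $F$ and is $\beta$-biased with probability at least $0.93$. Then one more query yields an incorrect output with probability at least $0.9$.*

*Proof.* Query $v=a-\beta e_\star+y$, where $y$ has independent entries uniform in $[0,\eta\beta]$ on $F$. Suppose $a$ is $\beta$-biased. Then $\|v_{\mathrm{tail}}\|_2^2\le\|a\|_2^2+\|y\|_2^2\le k\beta^2/2$, so $\star$ is a heavy hitter. By Fact 2.1(b), at least $5\ell/8$ row estimates of $\star$ have magnitude at most $\varepsilon\beta$. Hence $|\hat v[\star]|\le\varepsilon\beta$.

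For $j\in F$, the estimate $\hat v[j]$ is $y[j]$ plus a term independent of $y[j]$. So $\Pr[|\hat v[j]|\le2\varepsilon\beta]\le0.01$. By Markov's inequality, with probability at least $0.98$, at least $K$ keys of $F$ have estimates of magnitude above $2\varepsilon\beta$. Then $\star$ is not listed. Rounding is harmless because $a\neq0$ implies $\beta\ge2/\sqrt k$. ∎

### 3.2 A parallel collision test

Let $J$ be a set of at most $K$ probes. Let $u,y\in\{-1,0,1\}^n$ vanish on $J$. Call $(J,u,y)$ *admissible* if every key collides with the other keys of $J\cup\operatorname{supp}u\cup\operatorname{supp}y$ in at most $\ell/4$ rows. For $j\in J$, put
$$g_j=\sum_{r:\ X_r(j,\mathbf 1_J)=X_r(j,u)=0}\operatorname{sgn}X_r(j,y).\tag{2}$$

**Lemma 3.3.** *Reserve a set $Z$ of $d^2$ keys. There is a procedure $\mathsf{Test}(J,u,y)$ that makes two nonadaptive queries and, w.h.p., returns $(\operatorname{sgn}g_j)_{j\in J}$ for all admissible triples with $J\cap Z=\emptyset$.*

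*Proof.* Draw $z$ once, with independent entries uniform in $[n^3]$ on $Z$. Fix $j\notin Z$ and rows $r\ne r'$. Except with probability $(1-1/b)^{d^2}$, some $i\in Z$ has $\chi_r(j,i)\ne\chi_{r'}(j,i)$. In that case $X_r(j,z)=X_{r'}(j,z)$ has probability at most $n^{-3}$. So w.h.p. the numbers $(X_r(j,z))_r$ are distinct for every $j\notin Z$.

With $Q=n^5$, query
$$x^\pm=Q^3\mathbf 1_J+Q^2u\pm Qy+z .$$
By admissibility, the keys of $J$ have estimates above $Q^3/2$, and all other estimates have magnitude at most $2Q^2$. Thus all of $J$ is listed.

Call row $r$ *quiet* for $j$ if $X_r(j,\mathbf 1_J)=X_r(j,u)=X_r(j,y)=0$. In a quiet row, $X_r(j,x^\pm)=X_r(j,z)$. Every other row has a value of larger magnitude than all the quiet values. Most rows are quiet, so the median is a quiet value. Its rank among the quiet values is $(\ell+1)/2$ minus the number of negative non-quiet rows.

Passing from $x^-$ to $x^+$ raises this rank by exactly $g_j$. Since the quiet values are distinct, $\hat x^+[j]-\hat x^-[j]$ has the sign of $g_j$. ∎

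### 3.3 The scanning attack

**Theorem 3.4.** *With values, $m^*=O\big(\frac bk(1+\frac\ell k)\big)$, by an attack in which only the last query is adaptive.*

*Proof.* Take disjoint sets $J_1,\dots,J_P$ of $K$ keys each, and let $N=PK$. Run $\mathsf{Test}(J_p,0,e_\star)$ for each $p$. These triples are admissible by Fact 2.1(b). So w.h.p. the attacker obtains the vector $a$ with $a[j]=\operatorname{sgn}g_j$ on these sets and zero elsewhere. We analyze this vector.

Each $g_j$ is a sum as in (1), with $\ell/(2b)\le\nu\le\ell/b$. The terms $\chi_r(j,\star)$ omitted from (2) have signs independent of $a[j]$. Hence $\mathbb E[a[j]\sum_r\chi_r(j,\star)]=\mathbb E|g_j|$. By symmetry among the rows,
$$\beta:=\mathbb EX_r(\star,a)=\frac{N\,\mathbb E|g_j|}{\ell}=\Omega\left(\frac N{\sqrt{b(b+\ell)}}\right).$$
This number depends only on the public parameters.

By symmetry we may fix the hash values of $\star$. The sets $J_p$ then contribute independently to $X_r(\star,a)$. Each contribution is bounded in magnitude by a $\mathrm{Bin}(K,1/b)$ variable, so $\operatorname{Var}X_r(\star,a)\le2N/b$. Also $\mathbb E\|a\|_2^2\le N\min\{1,\ell/b\}$. Therefore
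$$\frac{\operatorname{Var}X_r(\star,a)}{\beta^2}=O\Big(\frac{b+\ell}N\Big),\qquad\frac{\mathbb E\|a\|_2^2}{k\beta^2}=O\Big(\frac{b\ell}{kN}\Big).$$
Take $N$ to be a large constant times $b(1+\ell/k)$. By Chebyshev's and Markov's inequalities, $a$ is $\beta$-biased with probability at least $0.95$. Lemma 3.2 completes the attack, with $2P+1$ queries in total. ∎

### 3.4 Wide sketches

**Theorem 3.5.** *With values and $b\ge\ell\log^4n$, we have $m^*=\widetilde O(\min\{\ell,b/k\}+\ell^2/k^2)$.*

*Proof.* Let $\rho=\log^{-2}n$. Then $\ell/b\le\rho^2$ and $\lambda=O(\log n)$. We omit rounding of set sizes. The *bit subsets* of a set $U$ are the $O(\log n)$ sets $\{i\in U:\text{the $q$th bit of $i$ is }1\}$.

Take a set $V$ of $10b$ keys. Divide it into *classes* of $\rho^2b$ keys, and divide each class into $\ell$ equal *cells*. A key of $V$ is *clean* if:

- it collides with $\star$ in exactly one row;
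- no other key of its class collides with $\star$ in that row; and
- no other key of its cell collides with $\star$ in any row.

Given that a key collides with $\star$ in row $r$, it fails to be clean with probability at most $3\rho^2$. In expectation, then, at most $10\ell$ keys of $V$ collide with $\star$, and at most $30\rho^2\ell$ of those are not clean. Call a row *covered* if a clean key collides with $\star$ there. Each row is covered with probability at least $1-e^{-10}-o(1)$.

**Finding the clean keys.** Use the cheaper of two methods.

- Split each class into sets $J$ of at most $K$ keys. Run $\mathsf{Test}(J,0,e_\star)$ and keep the keys with nonzero answers. This takes $\widetilde O(b/k)$ queries.
- For each cell $U$, run $\mathsf{Test}(\{\star\},0,\mathbf 1_{U'})$ with $U'$ ranging over $U$ and its bit subsets. If the answer for $U$ is nonzero, read a key from the pattern of nonzero answers, and keep it if it lies in $U$. This takes $\widetilde O(\ell)$ queries.

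Either way, the resulting set $T$ contains every clean key. The number of its other members is at most the number of colliding keys that are not clean. Abort if $|T|>1000\ell$, which has probability at most $0.01$.

**Reading the target's buckets.** Take disjoint sets $U_1,\dots,U_P$ of $\rho b$ fresh keys each. Split $T$, within classes, into $\widetilde O(1+\ell/k)$ groups of size at most $\min\{K,\ell/(8\lambda)\}$. For each group $J$, each $p$ and each $c\in\{\pm1\}$, run
$$\mathsf{Test}(J,\ \mathbf 1_{U'}-c\,e_\star,\ e_\star)$$
with $U'$ ranging over $U_p$ and its bit subsets. The two parts of Fact 2.1 together give admissibility.

Suppose $j\in J$ is clean and collides with $\star$ in row $r$. By (2), its answer is nonzero exactly when $X_r(\star,\mathbf 1_{U'})=c$.

Accordingly, process each pair $(j,p)$ with $j\in T$ as follows. If exactly one $c$ gives a nonzero answer for $U_p$, read a key $i$ from the bit subsets with that $c$. If $i\in U_p$, set $a[i]=c$. Conflicts are resolved arbitrarily, and unset entries are zero.

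**Analysis.** Call $(r,p)$ *simple* if exactly one key $i\in U_p$ collides with $\star$ in row $r$, and $i$ collides with $\star$ in no other row. This has probability $\rho'=(1-o(1))\rho$, independently over $p$ and independently of $V$. Let $a^*$ have the entry $a^*[i]=\chi_r(\star,i)$ for each simple $(r,p)$ with $r$ covered, and zeros elsewhere. For a covered row, $X_r(\star,a^*)\sim\mathrm{Bin}(P,\rho')$. Put $\beta=P\rho'$.

Consider a pair $(j,p)$ with $j$ clean and colliding in row $r$. It sets nothing if no key of $U_p$ collides with $\star$ in row $r$. It sets the right entry of $a^*$ if $(r,p)$ is simple. The remaining case has probability $O(\rho^2)$.

Including the pairs with $j$ not clean, the expected number of exceptional pairs is $O(\rho^2\ell P)$. Each affects at most one entry. So, on the events of Fact 2.1 and Lemma 3.3,
$$\mathbb E\sum_r|X_r(\star,a-a^*)|=O(\lambda\rho^2\ell P)=o(\ell\beta),\qquad\mathbb E\|a\|_2^2=O(\ell\beta).$$
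Choose $P$ so that $\beta$ is a large constant times $1+\ell/k$. By Chebyshev's and Markov's inequalities, the attack produces a $\beta$-biased vector with probability at least $0.93$. The reading stage uses $\widetilde O((1+\ell/k)^2)$ queries. Now apply Lemma 3.2. ∎

## 4 An Attack That Sees Only the Keys

**Theorem 4.1.** *With keys only and $\ell\ge\log^7n$, we have $m^*=O\big(\frac b{k^2}(\ell+b\log^6n)\log\ell\big)$.*

Let $\gamma$ be a sufficiently small absolute constant, chosen before $C_0$. In error terms that display $\gamma$, the implied constants are absolute.

### 4.1 Tools

The first lemma says that a sample median responds almost linearly to perturbations, in the spirit of [Bah66]. Its proof is in Appendix A.

**Lemma 4.2.** *Let $Y\in\mathbb R^\ell$ be standard Gaussian, and let $1/(\gamma\ell)\le\Delta\le\sqrt\gamma$. Let $o,o'\in[-\infty,\infty]^\ell$ vanish outside a common set of at most $\gamma\ell$ rows and be infinite in the same rows. Suppose that $\sum|o'_r-o_r|\le\gamma\ell\Delta$ over the finite rows, and that*
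$$g=\#\{r:o_r=-\infty\}-\#\{r:o'_r=-\infty\}$$
*satisfies $|g|\le\ell\Delta$. Then, except with probability $O(\ell)e^{-\Omega(\gamma^2\ell\Delta)}$,*
$$|\operatorname{med}(Y+o)|=O(\gamma),\qquad\operatorname{med}(Y+o')-\operatorname{med}(Y+o)=\sqrt{2\pi}\,\frac g\ell\pm O(\gamma\Delta).$$

The second lemma equalizes estimates even though the cutoff of the list is unknown and moving.

**Lemma 4.3.** *Let numbers $(x_j)_{j\in G}$ lie in an interval of length $10w$. A step chooses $S\subseteq G$ with $|G|/3\le|S|\le2|G|/3$ such that $x_j\ge x_i-w$ for all $j\in S$ and $i\notin S$. It then subtracts $w$ from each number in $S$. After $61$ steps, the numbers lie in an interval of length $4w$.*

*Proof.* A gap larger than $w$ cannot grow in a step, and it shrinks by $w$ if $S$ separates the two indices. In particular, a gap of at most $2w$ never exceeds $2w$ later. So two indices that end more than $2w$ apart were separated at most $10$ times.

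Suppose the final range exceeds $4w$. Every index then ends more than $2w$ from the final top index or from the final bottom index. Hence every index was separated from the bottom index at most $20$ times. But each step separates at least $|G|/3$ indices from it, and $61/3>20$. ∎

We also use Finner's inequality [Fin92]. If events $A_j$ are functions of independent variables, and each variable affects at most $q$ of the events, then $\Pr[\bigcap A_j]\le\prod\Pr[A_j]^{1/q}$.

### 4.2 One batch

Let $D=\lceil b\log^6n/\ell\rceil$ and $\sigma=\sqrt{D\ell/b}$. Then $2K+D\le\gamma b/6$ and $\log^3n\le\sigma\le\gamma\ell$. A batch uses:

- a set $J$ of $2K$ fresh probes;
- a set $H$ consisting of $\star$ and $D-1$ fresh keys; and
- a noise vector $z$ with independent $N(0,b/d^3)$ entries on $d^3$ fresh keys.

Its queries have the form
$$x(\delta,\pm)=n^2\mathbf 1_J+\delta\pm n\mathbf 1_H+z,$$
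with $\delta$ supported on $J$ and initially zero.

The batch runs one *phase* for each scale $\Delta_i=2^{-i}\sqrt\gamma/7$, $i\ge0$, that exceeds $\gamma\sigma/\ell$. A phase repeats the following step $61$ times: query $x(\delta,-)$ and subtract $\Delta_i/10$ from $\delta[j]$ for each listed probe $j$.

After the last phase, query $x(\delta,+)$. Set $a[j]=1$ for the listed probes and $a[j]=-1$ for the other probes. The batch makes $O(\log\ell)$ queries.

By Fact 2.1(b), w.h.p. the probes outrank all other keys in every query of every batch. We may therefore analyze the process in which the list is defined to be the top $K$ keys of $J$.

**Lemma 4.4.** *In this process, for each row $r$,*
$$\frac{K}{4\sqrt{D\ell b}}\le\mathbb EX_r(\star,a)\le\frac{2K}{\sqrt{D\ell b}}.$$

*Proof.* **Gaussian counters.** Given the hash values of the noise keys, the $d$ counters of $z$ are Gaussian with some covariance $\Sigma$. Its diagonal entries have mean $1$ and variance at most $b/d^3$. Its other entries have mean $0$ and variance at most $1/d^3$. Thus $\mathbb E\|\Sigma-I\|_F^2\le2/d$. By the Gaussian relative entropy formula and Pinsker's inequality, we may replace these counters by independent standard Gaussians, at a cost of $o(1)$ in total variation.

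Condition on the hash values of $J\cup H$. W.h.p., each probe has at most $\gamma\ell$ collisions with $J\cup H$, counted with multiplicity, and each bucket holds at most $\log n$ probes. Write
$$f_j(\delta,\pm)=\operatorname{med}_rX_r(j,x(\delta,\pm)).$$
This has the form $\operatorname{med}(Y+o)$. The offset $o_r$ has magnitude at least $n/2$ if $X_r(j,\mathbf 1_J)$ or $X_r(j,\mathbf 1_H)$ is nonzero, and otherwise equals $X_r(j,\delta)$. Replace the large offsets by $\pm\infty$. W.h.p. all Gaussian counters have magnitude below $n/10$, and then this changes no median.

**Regular probes.** Let $g_j$ be as in (2), with $u=0$ and $y=\mathbf 1_H$. Fix any sequence of lists, which fixes every $\delta$. Call $j$ *regular* if:

1. $|f_j(0,-)|\le\Delta_0/2$;
2. throughout phase $i$, including its last update, $f_j(\delta,-)$ stays within $\Delta_i/40$ of its value at the start of that phase; and
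3. for the final $\delta$,
$$f_j(\delta,+)-f_j(\delta,-)=\sqrt{2\pi}\,g_j/\ell\pm O(\gamma)(\sigma+|g_j|)/\ell.$$

Apply Lemma 4.2 with $\Delta=7\Delta_i$ for the first two conditions and $\Delta=(\sigma+|g_j|)/\ell$ for the third. A probe is irregular with probability $e^{-\Omega(\log^3n)}$. By Finner's inequality, a given set of $\lceil2\gamma K\rceil$ probes is entirely irregular with probability $e^{-\Omega(K\log^2n)}$.

There are only $e^{O(K\log n)}$ choices of such a set and a sequence of lists. So w.h.p., in the actual execution, the set $I$ of irregular probes has $|I|\le\gamma|J|$.

**Equalizing.** Suppose the values $\delta[j]+f_j(\delta,-)$ of the regular probes span at most $\Delta_i$ when phase $i$ starts. This holds for $i=0$. Apply Lemma 4.3 to the regular probes with $w=\Delta_i/10$, freezing each $f_j$ at its starting value. Condition 2 and the rounding bound ensure that every list is a legal step. At the end of the phase, the unfrozen values span at most $4w+w/2\le\Delta_{i+1}$. After the last phase they span at most $\gamma\sigma/\ell$.

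**Correlation.** By condition 3, the cutoff of the final list gives a number $\theta$ such that, for each regular $j$,
$$a[j](g_j-\theta)\ge|g_j-\theta|-O(\gamma)(\sigma+|g_j|).$$
Put $A=\sum_J|g_j-\theta|$ and $R=(|J|\sum_Jg_j^2)^{1/2}$. Then $|J||\theta|\le A+R$, so $\sum_I|g_j-\theta|\le\sqrt\gamma R+\gamma(A+R)$. Since $\sum_Ja[j]=0$, we obtain
$$\sum_Ja[j]g_j\ge(1-2\gamma)A-O(\sqrt\gamma)(K\sigma+R).\tag{3}$$
For any fixed partition of $J$ into $K$ pairs $\{j,j'\}$, we also have $A\ge\sum|g_j-g_{j'}|$.

Now remove the conditioning, and let $G_j=\sum_rX_r(j,\mathbf 1_H)$. We have $\mathbb Eg_j^2\le\mathbb EG_j^2=\sigma^2$, so $\mathbb ER\le2K\sigma$. The rows contribute independent symmetric terms to $G_j-g_j$. A term is nonzero only if $j$ collides in that row with two keys of $H$, or with both $H$ and $J$. This gives
$$\mathbb E(G_j-g_j)^2=O\big(\ell D(D+K)/b^2\big)=O(\gamma\sigma^2).$$
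Given the hash values of $H$, the variables $G_j$ and $G_{j'}$ are independent and centered. By Jensen's inequality and (1), $\mathbb E|G_j-G_{j'}|\ge\mathbb E|G_j|\ge\sigma/2$.

Substitute the bound on $A$ into (3) and take expectations. By Cauchy–Schwarz, the events of probability $o(1)$ contribute $o(K\sigma)$. For small $\gamma$ we get
$$K\sigma/4\le\mathbb E\sum_Ja[j]G_j\le2K\sigma.$$
The process is symmetric in the rows and in the keys of $H$. So the middle quantity equals $D\ell\cdot\mathbb EX_r(\star,a)$. ∎

### 4.3 Proof of Theorem 4.1

Run $P$ batches and let $a$ be the sum of their vectors. Then $\|a\|_2^2=2KP$, and $\beta^*:=\mathbb EX_r(\star,a)=\Theta(KP/\sqrt{D\ell b})$. With the hash values of $\star$ fixed, the batches are independent. As in Section 3.3, $\operatorname{Var}X_r(\star,a)\le4KP/b$.

Take $P$ to be a large constant times $D\ell b/k^2$. With probability at least $0.95$, the vector $a$ is $\beta$-biased for every $\beta\in(1\pm\varepsilon/4)\beta^*$. Lemma 4.4 determines $\beta^*$ within a factor of $8$, so it suffices to apply Lemma 3.2 with $O(1)$ values of $\beta$. The attack makes $O(P\log\ell)$ queries, and $D\ell\le\ell+b\log^6n$. ∎

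## 5 Robustness of the Median Estimator

In both theorems, $c>0$ is a sufficiently small constant and values are reported.

**Theorem 5.1.** *If $m\le c\,\ell^2/(k^2\lambda\log n)$, then against any attacker, w.h.p. the first $m$ outputs are correct.*

**Theorem 5.2.** *The same holds if $\ell\le b$ and $m\le c\min\{\ell/\log^3n,\ b/(k\log^5n)\}$.*

Let $\alpha(v)=\|v_{\mathrm{tail}}\|_2/(4\sqrt k)$. It suffices to show that $\|\hat v-v\|_\infty\le\alpha(v)$ on every query. Indeed, heavy hitters then have $|\hat v[j]|>3\alpha$. Any key with such an estimate has $|v[j]|>2\alpha$, and there are at most $5k\le K$ of those.

Assume $m\ge1$ and fix the attacker's coins. A *transcript* is a sequence of $m$ possible outputs, and it determines all $m$ queries. The numbers of transcripts and of potential queries are both at most $e^B$, where $B=O(mk\log n)$.

### 5.1 Proof of Theorem 5.1

The hypothesis and $b\ge C_0k$ imply $\ell\ge1024k\lambda$. Condition on bucket positions that satisfy Fact 2.1(a). The signs remain random.

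Fix a potential query $v$ and a key $j$. The $k$ largest entries of $v$ collide with $j$ in at most $k\lambda\le\ell/4$ rows. Suppose $|\hat v[j]-v[j]|>\alpha$. Then for some set $S$ of rows,
$$\Big|\sum_{r\in S}X_r(j,v_{\mathrm{tail}})\Big|>\ell\alpha/4.$$
For fixed $S$, this is a sum of independent signs whose squared coefficients total at most $\lambda\|v_{\mathrm{tail}}\|_2^2=16k\lambda\alpha^2$. By Hoeffding's inequality, the error has probability at most
$$2^{\ell+1}e^{-\ell^2/(512k\lambda)}\le2e^{-\ell^2/(1024k\lambda)}.$$
A union bound over the $ne^B$ pairs $(j,v)$ finishes the proof. ∎

### 5.2 Few keys come close to being listed

Assume the hypotheses of Theorem 5.2. We use the following inequality, proved in Appendix B.

**Lemma 5.3.** *Fix the hash values of any collection of (key, row) pairs, and leave the rest random. Let $\mathcal B_1,\mathcal B_2,\dots$ be disjoint sets of buckets, each with at most one bucket per row. Let the event $A_i$ be determined by which keys lie in each bucket of $\mathcal B_i$, and with which signs. Then $\Pr[\bigcap A_i]\le\prod\Pr[A_i]^{1/2}$.*

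An output determines a *cutoff* $(j^*,\theta)$, consisting of the lowest-ranked listed key and the magnitude of its estimate. Put $\theta_j=\theta$ for $j\le j^*$ and $\theta_j=\theta+1$ for $j>j^*$. Key $j$ is listed exactly when $|\hat v[j]|\ge\theta_j$.

A transcript thus defines $2m$ *tests*, one for each query $v$ and each sign. Key $j$ *passes* a test in row $r$ if $\pm(v[j]+X_r(j,v))\ge\theta_j$, with the sign of that test. The key is a *winner* if it passes some test in more than $\ell/2$ rows. It is a *contender* if it passes some test in at least $\ell/2-2\lambda$ rows. For the actual transcript, the winners are the listed keys, so there are at most $mK$ of them.

Set $L=\lceil\lambda^2\rceil=\Theta(\log^2n)$, $\xi=L^{-1/2}$ and $t=\lceil C_1mk\log^3n\rceil$. Here $C_1$ is a large constant, chosen before $c$. By taking $c$ small, we make $Lt/b$ and $L\log n/\ell$ as small as needed.

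**Lemma 5.4.** *W.h.p., every transcript with at most $mK$ winners has fewer than $4t$ contenders.*

*Proof.* Fix a transcript. The *rate* of a key on a test is its probability of passing in one row.

For a set $U$ of $t$ keys, call row $r$ *private* for $j\in U$ if no other key of $U$ collides with $j$ there. Place the keys of $U$ one at a time. This shows that the number of non-private (key, row) pairs in $q$ rows is dominated by $2\,\mathrm{Bin}(qt,t/b)$. Given the hash values of $U$, a key of rate $p$ passes its private rows independently, each with probability between $p-t/b$ and $p/(1-t/b)$.

**Contenders of low rate.** Call a key *lucky* if it passes at least $\ell/2-2\lambda$ rows of a test on which its rate is below $1/2-\xi$. Fix a set $U$ of $t$ keys and a test of such low rate for each of them.

Except with probability $2^{-\xi\ell t/16}$, there are at most $\xi\ell t/8$ non-private pairs. Then at least $t/2$ keys have at most $\xi\ell/4$ non-private rows each. To be lucky on its test, such a key must pass $(1/2-\xi/2)\ell$ private rows. It passes each with probability at most $1/2-3\xi/4$. By Hoeffding's inequality, it is lucky with probability at most $e^{-\ell/(8L)}$.

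By Lemma 5.3, all of $U$ is lucky on the chosen tests with probability $e^{-\Omega(\ell t/L)}$. There are at most $(2mn)^t$ choices of keys and tests. So, except with probability $e^{-t}$, fewer than $t$ keys are lucky.

**Holding out a few rows.** For a set $\Lambda$ of $L$ rows, call a key *$\Lambda$-close* if it passes at least $(\ell-L)/2-3\sqrt L$ rows outside $\Lambda$ on some test where its rate is at least $1/2-\xi$.

Suppose there are at least $4t$ contenders, at most $mK\le t$ winners, and fewer than $t$ lucky keys. Then at least $2t$ keys pass between $\ell/2-2\lambda$ and $\ell/2$ rows of a test of rate at least $1/2-\xi$. For a uniformly random $\Lambda$, the number of those rows inside $\Lambda$ has mean at most $L/2$ and variance at most $L/4$. By Chebyshev's inequality, each of these keys is $\Lambda$-close with probability at least $3/4$. Hence some $\Lambda$ has at least $t$ close keys.

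**Close keys produce winners.** Fix $\Lambda$ and condition on all other rows. This determines the $\Lambda$-close keys. Suppose there are at least $t$. Let $U$ be the first $t$ of them, each with a witnessing test. A key of $U$ is a winner if it passes its test in more than $L/2+3\sqrt L$ rows of $\Lambda$.

Reveal the hash values of $U$ in $\Lambda$. A key whose $L$ rows are all private passes each with probability at least $1/2-2/\sqrt L$. By the central limit theorem, it reaches the required count with probability at least an absolute constant $c_1>0$.

Let $\zeta>0$ be a constant that is small relative to $c_1$. Except with probability $2^{-\zeta t/2}$, all but $\zeta t$ keys of $U$ have only private rows in $\Lambda$. If there are at most $mK\le\zeta t$ winners, then at least $(1-2\zeta)t$ of these keys miss the required count. By Lemma 5.3, this has probability at most
$$\sum_{i\le2\zeta t}\binom ti(1-c_1)^{(1-2\zeta)t/2}=e^{-\Omega(t)}.$$

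Finally, take a union bound over the $e^B$ transcripts and the at most $\ell^L$ sets $\Lambda$. For large $C_1$, we have $e^B\ell^Le^{-\Omega(t)}=o(1)$. ∎

### 5.3 Proof of Theorem 5.2

Call a counter of $v$ *large* if its magnitude exceeds $\alpha(v)$. For fixed $v$, a bucket contains one of the top $k$ keys with probability at most $k/b$. By Chebyshev's inequality for the tail, its counter is large with probability at most $17k/b$.

By Lemma 5.3, a row has at least $b/40$ large counters with probability at most $2^b(17k/b)^{b/80}\le e^{-b}$. W.h.p. this happens in no row of any potential query. Let $\mathcal E$ be the intersection of this event with those of Fact 2.1(a) and Lemma 5.4.

Fix any key $\star$ and the hash values of all other keys. We describe a simulator that knows these values. It may *inspect* a bucket, learning whether $\star$ lies there and, if so, with which sign. It halts rather than inspect more than $b/16$ distinct buckets of one row.

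The simulator receives *advice*, consisting of an index $q\le m$ and three items for each query before the $q$th: the cutoff, whether $\star$ was listed, and the estimate of $\star$. There are $n^{O(m)}$ advice strings.

The simulator runs the attacker and handles each query $v$ before the $q$th as follows.

1. Compute the sketch of $v$ with the entry $v[\star]$ removed.
2. Call $j\ne\star$ a *candidate* if, in this sketch, it passes one of the query's two tests in at least $\ell/2-\lambda$ rows.
3. Inspect all buckets of all candidates, and so obtain their true estimates.
4. Report the candidates that meet the cutoff, together with $\star$ if the advice says so.

On the $q$th query $v$, it performs step 1 and inspects every bucket whose counter exceeds $\alpha(v)$ in magnitude.

For fixed advice, the simulator rarely finds $\star$. By deferred decisions, the number of distinct inspections needed to find it in a row is uniform in $[b]$, independently across rows. So it finds $\star$ in more than $\ell/2$ rows with probability at most $2^\ell16^{-\ell/2}=2^{-\ell}$.

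Now suppose that $\mathcal E$ holds and that the estimate of $\star$ errs by more than $\alpha$ on query $q$. Give the simulator the true advice. Removing $\star$ affects at most $\lambda$ rows of any other key. So every listed key other than $\star$ is a candidate, and every candidate is a contender. By induction, the simulator reproduces the actual outputs.

It inspects at most $4t+b/40+1\le b/16$ buckets per row, so it does not halt early. On query $q$, more than $\ell/2$ rows have $|X_r(\star,v)|>\alpha$, and the simulator finds $\star$ in all of them.

A union bound over $\star$ and the advice bounds the probability of an error by
$$\Pr[\neg\mathcal E]+n^{O(m)}2^{-\ell}=o(1).\qquad∎$$

## 6 Proofs of the Main Results

**Theorem 1.1.** Parts 1 and 2 are Theorems 3.4 and 4.1 with $b=\Theta(k)$. Part 3 is trivial if $\ell<k\log n$. Otherwise $\lambda=O(\ell/k)$, and it follows from Theorem 5.1.

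**Theorem 1.2.** For the upper bound, use Theorem 3.4 if $b<\ell\log^4n$ and Theorem 3.5 otherwise. For the lower bound, Theorem 5.1 gives the second term, because $\ell/\lambda=\widetilde\Omega(\min\{\ell,b\})$. If $\ell\le b$, Theorem 5.2 gives the first term. If $\ell>b$, the second term dominates.

**Corollary 1.3.** If $m^*>m$, one of the two terms in Theorem 1.2 is $\widetilde\Omega(m)$. The first forces $b\ell=\widetilde\Omega(m^2k)$, and the second forces $b\ell=\widetilde\Omega(mk^2)$. Up to logarithmic factors, the shapes $(\ell,b)=(m,mk)$ and $(\ell,b)=(mk,k)$ attain these sizes. The smaller of the two satisfies $d^6\le n$ when $n\ge(mk)^{10}$. ∎

## Appendix A: Proof of Lemma 4.2

Let $N(x)=\#\{r:Y_r+o_r\le x\}$, and define $N'(x)$ likewise from $o'$. With $\Phi$ the Gaussian distribution function, $\mathbb EN(x)=\ell\Phi(x)\pm\gamma\ell$. Hoeffding's inequality gives $|\operatorname{med}(Y+o)|=O(\gamma)$, except with probability $2e^{-\Omega(\gamma^2\ell)}$.

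Let $|x|=O(\gamma)$ and $|x'-x|\le3\Delta$. Between $x$ and $x'$, the Gaussian density is $(1\pm O(\gamma))/\sqrt{2\pi}$. The rows with a finite nonzero offset contribute $O(\gamma\ell\Delta)$ to $\mathbb E[N'(x')-N(x)]$, and the infinite rows contribute $-g$. Hence
$$\mathbb E[N'(x')-N(x)]=\frac{\ell(x'-x)}{\sqrt{2\pi}}-g\pm O(\gamma\ell\Delta).$$
The difference $N'(x')-N(x)$ is a sum of independent $\{-1,0,1\}$ variables with total variance $O(\ell\Delta)$. By Bernstein's inequality, it is within $\gamma\ell\Delta$ of its mean, except with probability $2e^{-\Omega(\gamma^2\ell\Delta)}$.

Put $x^\pm=x+\sqrt{2\pi}\,g/\ell\pm C\gamma\Delta$ for a large absolute constant $C$. For small $\gamma$, both points are within $3\Delta$ of $x$. Outside the exceptional events,
$$N'(x^-)\le N(x)\le N'(x^+).$$
Take a union bound over a grid of mesh $\gamma\Delta$ in the range $|x|=O(\gamma)$, which has $O(\ell)$ points. Applying these inequalities at the two grid points around $\operatorname{med}(Y+o)$ proves the lemma. ∎

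## Appendix B: Proof of Lemma 5.3

Given all bucket positions, the events involve disjoint sets of signs and are independent. Let $f_i$ be the conditional probability of $A_i$. It depends on the position of each (key, row) pair only through whether that pair lands in $\mathcal B_i$. Since $f_i^2\le f_i$, it suffices to prove
$$\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}\tag{4}$$
for all nonnegative functions with this property.

First suppose there is only one random position $w$, uniform in $[b]$. Then (4) is a special case of the permanent inequality of Carlen, Lieb and Loss [CLL06], and it has a short direct proof. By scaling, continuity, and padding with constant functions, we may assume that $f_i=y_i$ when $w=i$ and $f_i=1$ otherwise, for $i\in[b]$. Put $x_i=(y_i^2-1)/b$. Applying Cauchy–Schwarz to $y_i=\max\{y_i,1\}\cdot\min\{y_i,1\}$ gives
$$\Big(\frac1b\sum_iy_i\Big)^2\le\Big(1+\sum_{x_i>0}x_i\Big)\Big(1+\sum_{x_i<0}x_i\Big)\le\prod_i(1+x_i),$$
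which is (4).

In general, integrate out one position at a time. Each step replaces every $f_i$ by the square root of its conditional second moment, and these new functions have the same property. After the last step we obtain (4). ∎
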